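\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathsf{R}}

\title{Finite Sign Reservoirs without Input\\ Stay Chaotic for Superpolynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir with sign activations is chaotic in the recurrent kernel limit. A finite one must eventually repeat itself, and the kernel does not say when. We study this question for the standard single-layer reservoir with $N$ neurons, fixed i.i.d.\ Gaussian weights and no input, also known as the fully asymmetric neural network. Start two copies from independent uniform states. We prove that, for every fixed $C$ and with probability tending to one, all states visited in the first $N^C$ steps are pairwise nearly orthogonal. The kernel prediction therefore holds on every polynomial time scale, and orbits have superpolynomial length. The proof treats the fine digits of the weights as noise, one scale at a time. The exponential length predicted in physics remains unproved.
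\end{abstract}

\section{Introduction}

Reservoir Computing (RC) uses a recurrent network whose internal weights are drawn once and never trained. Such a network should forget its initialization, a requirement called the Echo-State Property \cite{jaeger}. Binary neurons are attractive in hardware \cite{optical}, so it matters whether they can meet it.

Dong, B\"orve, Rafayelyan and Unser \cite{source} examined this in the limit of infinitely many neurons, where the reservoir becomes a recurrent kernel \cite{hermans,rk}. They found that two copies of a sign reservoir always remain a positive distance apart. They also pointed out that this test detects chaos only indirectly, since several fixed points could give the same outcome. For sign activations the point is serious, because every orbit of a finite reservoir without input is eventually periodic. Chaos can then only mean that repetition takes a very long time.

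The length of these orbits is an old question in statistical neurodynamics \cite{amari}. Simulations \cite{nutzel,cfv,hwang} and the annealed approximation of Bastolla and Parisi \cite{bp} indicate exponential growth with the number $N$ of neurons. Mean-field theory describes the early separation of trajectories \cite{keup,bauer}, and superpolynomial cycles have been constructed with designed weights \cite{kumar}. For i.i.d.\ weights, the standard rigorous tool is Gaussian conditioning \cite{bolthausen,liwei}. It uses up one direction of the weight matrix per step, so it stops before step $N$. We know of no published superpolynomial lower bound for this model.

In this paper, we prove one for Gaussian weights and no input. For every $C$, two randomly initialized copies visit pairwise nearly orthogonal states for $N^C$ steps, with high probability. The reservoir has only $N^2$ weights, yet it keeps producing new directions for longer than any power of $N$.

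The idea is that a long orbit consults the fine digits of the weights only rarely, when a neuron is close to its threshold. These digits then act as noise, and finer digits serve for longer times. Reusing limited randomness across scales is familiar from pseudorandom generators \cite{nz} and from hash functions designed for cycle finding \cite{cjww}. Here the scales have to be found inside a given Gaussian matrix. We also borrow the method of controlling all starting points through many independent walks in one environment \cite{bcs}.

Section II defines the reservoir and its noisy versions. Section III states the main result and the induction behind it. The proofs are in the appendices.

\section{Theoretical Background}

\subsection{Reservoir Computing}

\subsubsection{Definition}
States are unit vectors in $\Omega=\{\pm N^{-1/2}\}^N$. The update is
\begin{equation}
x^{(t+1)}=N^{-1/2}\sign\big(Wx^{(t)}\big),
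\label{eq:update}
\end{equation}
where $W$ has i.i.d.\ $\mathcal N(0,1)$ entries. This is the model of \cite{source} with $f=\sign$ and $\sigma_i=0$. The value of $\sigma_r>0$ has no effect.

\subsubsection{Stability}
Two copies share $W$ and start from $x_1^{(0)},x_2^{(0)}$. These are uniform on $\Omega$, independent of each other and of $W$. The stability metric is $L^{(t)}=\|x_1^{(t)}-x_2^{(t)}\|^2$. We call $|\ip xy|$ the \emph{overlap} of $x$ and $y$.

\subsection{Recurrent Kernels}

At fixed $t$ and as $N\to\infty$, the scalar product of the copies follows $q\mapsto\frac2\pi\arcsin q$. The fixed point $1$ is repelling and $0$ is attracting, so the kernel predicts $L^{(t)}=2$ \cite{source}.

\subsection{Noisy Reservoirs}

\subsubsection{Definition}
Fix $C\ge1$ and set
\begin{gather*}
\gamma=10^{-4},\quad \delta=N^{-1/10},\quad \Lambda=\lceil\log N\rceil,\\
\eps_j=N^{-1+\gamma-2\gamma j},\quad n_j=\lceil\Lambda^{3j}/(N\eps_j)\rceil,\\
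B_0=\Lambda^2,\quad B_j=2\Lambda^2n_j\ \ (j\ge1).
\end{gather*}
Let $J$ be the least integer with $\gamma(2J-1)\ge C$. We decompose the weights as
\[
W_{j+1}=W_j+s_jG_j,\qquad W=W_J+\eps_JG_J,
\]
where $s_j^2=\eps_j^2-\eps_{j+1}^2$. The Gaussian matrices $W_0,G_0,\dots,G_J$ are independent and the $G_j$ are standard.

A \emph{$j$-step} sends $x$ to $N^{-1/2}\sign(W_jx+\eps_j\xi)$, with a new standard Gaussian vector $\xi$. A \emph{$j$-run} is a sequence of $j$-steps. A state $x$ and a row $r$ form a \emph{$j$-query} if $|(W_jx)_r|\le2\Lambda\eps_j$. The query is \emph{strong} if $|(W_jx)_r|\le\eps_j$.

\subsubsection{Safe states}
Let $\eta>0$ be a small constant depending only on $C$. A state is \emph{regular} if it has at most $\Lambda^2N^\gamma$ $0$-queries, at least $N^\gamma/\Lambda$ strong ones, and
\begin{equation}
\frac1N\sum_r e^{-(W_0x)_r^2/2\eta^2}\ge\eta(1-\eta).
\label{eq:stat}
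\end{equation}
Put $F(x)=N^{-1/2}\sign(W_0x)$. In a \emph{pseudo-orbit}, $y_{t+1}$ is obtained from $F(y_t)$ by flipping at most $N^{2\gamma}$ coordinates.

A regular state is \emph{safe} if any two pseudo-orbits $y,y'$ from it, of length at most $N^{10\gamma}$, satisfy the following, where $q_t=\ip{y_t}{y'_t}$.
\begin{itemize}
\item[(S1)] $|\ip{y_s}{y'_t}|\le\delta$ for $s\ne t$.
\item[(S2)] $|q_{t+1}-\frac2\pi\arcsin q_t|\le\delta/10$.
\item[(S3)] If $0<1-q_t\le\delta$, then $1-q_{t+1}\ge(1-q_t)^{2/3}$.
\end{itemize}
Once $y$ and $y'$ differ, (S3) and (S2) bring $q_t$ below $0.8$ in $O(\log\log N)$ steps. The kernel then contracts $|q_t|$ by $3/4$. Thus, $s$ steps after the first difference,
\begin{equation}
|q|\le\Lambda^{O(1)}(3/4)^s+\delta/2.
\label{eq:sep}
\end{equation}

\subsubsection{Good paths}
Fix a large integer $m_*$ and put $w_j=2^{J-j}$. A path is \emph{$j$-good} if its transitions and its states, the last state excepted, satisfy the following with $w=w_j$.
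\begin{itemize}
\item[(G1)] States at different times have overlap at most $\delta$.
\item[(G2)] Each state $x$ is safe, is $i$-dispersive for $1\le i\le j$, and has $\|G_ix\|_\infty\le\Lambda$ for $i<j$.
\item[(G3)] Each transition agrees with $\sign(W_jx)$ outside the $j$-queries.
\item[(G4)] For $1\le i\le j$, any $wn_i$ consecutive states have a strong $i$-query, and any $n_i$ have at most $w\Lambda^{7i}$ $i$-queries. For $i=1$, moreover, any $B_0$ consecutive states have at most $wm_*$ $1$-queries.
\end{itemize}
Dispersiveness is defined recursively. Call a path \emph{admissible} at level $j$ if it is $j$-good except possibly for $j$-dispersiveness. A state is \emph{$j$-dispersive} if $j$-runs of $2n_j$ steps from it have two properties.
\begin{itemize}
\item[(D1)] With probability at most $N^{-2C-10}$, two independent runs are admissible and have overlap above $\delta$ at a common time in $[n_j,2n_j)$.
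\item[(D2)] For $\mathbf r\in[N]^{m_*}$, let $f(\mathbf r)$ be the probability that a run is admissible and has, during $[n_j,2n_j)$, distinct $(j-1)$-queries in rows $r_1,\dots,r_{m_*}$. Then $\sum_{\mathbf r}f(\mathbf r)^2\le N^{-(1-20\gamma)m_*}$.
\end{itemize}
These notions depend only on $W_0,\dots,W_j$. A $(j+1)$-good path is $j$-good, and its $(j+1)$-queries are $j$-queries.

\subsubsection{Programs}
A \emph{program} is a rooted tree of depth at most $N^{C+1}$ with at most two leaves, together with at most $m$ \emph{forced bits}. A forced bit prescribes one output coordinate on one edge. To run a program at level $j$, put a state at the root, make independent $j$-steps along the edges, and overwrite the forced bits.

A \emph{collision} is a pair of vertices with overlap above $\delta$. We exempt pairs of equal depth within $B_0$ steps after the fork, if there is a fork. A run is \emph{good} if its root-to-leaf paths are $j$-good, no two non-leaf vertices collide, and the children of the fork differ. For $j\ge1$, we also require that all $1$-queries at the fork, and at non-leaf vertices within $B_0$ steps after it, have forced outputs.

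A program is \emph{delayed} if no fork, forced bit or tested vertex comes before depth $B_j$.

\section{Results}

\subsection{Chaos on every polynomial time scale}

\begin{theorem}
\label{thm:main}
Fix $C\ge1$. Consider the input-free Gaussian reservoir \eqref{eq:update} with two independent uniform initial states. With probability tending to one as $N\to\infty$,
\[
\big|\ip{x_a^{(s)}}{x_b^{(t)}}\big|\le N^{-1/10}
\]
for all $(a,s)\ne(b,t)$ with $a,b\in\{1,2\}$ and $0\le s,t\le N^C$.
\end{theorem}

In particular, $|L^{(t)}-2|\le2N^{-1/10}$ up to time $N^C$. The two orbits do not meet during this time, even with a delay, and neither returns near an earlier state. For each orbit, the transient plus the period exceeds $N^C$. On these time scales, the instability found in \cite{source} is therefore not caused by fixed points or short cycles.

\subsection{Rare events in noisy reservoirs}

The proof shows that a good path is very unlikely to stop being good. Consider the following bounds, given the weights. They are required for all delayed programs at level $j$, all starting states and all $z\in\Omega$.
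\begin{itemize}
\item[(R1)] On a path, list at most $m$ distinct time--row pairs, each with a level $i\le J$. The probability that the run is good and each pair is a query of its level is at most $\Lambda^{O(1)}\prod(N^{\gamma/4}\eps_i)$, the product being over the list.
\item[(R2)] The probability that the run is good, and that vertices of depth at least $B_j$ collide or have overlap above $\delta$ with $z$, is at most $N^{-D}$.
\item[(R3)] The probability that a path is good and ends badly is at most $N^{-D}$.
\end{itemize}
A path \emph{ends badly} if its last state is unsafe. It also ends badly if that state is safe and satisfies (G1) and the bounds on $G_ix$ in (G2), but for some $1\le i\le j$ either it is not $i$-dispersive, or it completes a window after depth $B_j$ that violates (G4) with $w=1$.

Let $\RR_j$ be the following statement. For all fixed $m,D,m_*$, (R1) and (R2) hold with probability tending to one. So does (R3), provided $m_*$ is large enough in terms of $C,m,D$.

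\begin{theorem}
\label{thm:base}
If $\eta$ is small enough in terms of $C$, then $\RR_0$ holds.
\end{theorem}

\begin{theorem}
\label{thm:step}
For $0\le j<J$, $\RR_j$ implies $\RR_{j+1}$.
\end{theorem}

At level $0$, runs are short enough for Gaussian conditioning (Appendix~\ref{app:base}). To gain a level, we run $N$ copies of an experiment with the same $G_j$ (Appendix~\ref{app:step}). When their queries are spread over states and rows, $G_j$ acts as new noise for each copy. This gives an $N$-th moment bound, which survives a union bound over all starting states.

The obstacle is that one row has only $N$ weights, no more than the number of bits in a state. The reservoir could conceivably learn a row and then query it again and again. Bound (R1) excludes this by using the noise from the other rows. Appendix~\ref{app:main} deduces Proposition~\ref{thm:main}.

\section{Discussion}

We have shown that the chaos of the sign kernel persists in a finite reservoir, with one fixed weight matrix and no outside randomness, for superpolynomial time. The discontinuity is what makes this provable: however fine a digit is, it has the full effect of a flipped bit once it is consulted.

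Our result falls short of the exponential law in \cite{bp}. Several constants deteriorate at each level, and we use only a bounded number of levels. We also do not bound the period separately from the transient. Finally, an input would give the states a common component, which our proof does not treat. Extending it to inputs and to other quantized activations would be a natural next step.

\appendices

\section{Technical results for level $0$}
\label{app:base}

Throughout, $N$ is large and $c>0$ denotes a constant that may change. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$.

\subsection{Reduction to short programs}

This reduction applies at every level. By the Markov property, we may restart at the beginning of any $B_j$ consecutive edges that carry no forced bit and pass through no fork or tested vertex. For (R1), this factors the bound over the resulting segments. For (R3), we keep the last segment.

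For (R2), fix the colliding vertices and keep only them and their ancestors. If such a stretch lies between their common ancestor and one of them, condition on the other and use it as $z$. Otherwise both are close to that ancestor, and we restart before it. An event concerning $z$ involves only one path.

It thus suffices to treat \emph{short} programs, with $O(B_j)$ vertices. For $j\le1$, their good runs have no collision, by (S1) and \eqref{eq:sep} at the root. We also note that, after a delay of $2B_j$, (R2) covers collisions with any earlier vertex: one of depth below $B_j$ can serve as $z$.

\subsection{Study of the weight matrix}

In the rest of this appendix, we write $W$ for $W_0$ and treat it as standard. Its variance $1-\eps_0^2$ is absorbed in the error terms. Put $\alpha=\sqrt{2/\pi}$ and $\Phi(p)=N^{-1/2}\erf(Wp/\sqrt2)$.

\begin{lemma}
\label{lem:matrix}
There are absolute constants $k$ and $\rho_0>0$ such that, with probability tending to one:
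(i) $\|W\|\le3\sqrt N$;
(ii) for every $v$ with at most $N^{0.9}$ nonzero entries, half of the entries of $Wv$ have modulus at least $\|v\|/2$;
(iii) $\|\Phi^k(p)\|\le\|p\|/4$ whenever $\|p\|\le\rho_0$.
\end{lemma}

\begin{proof}
Part (i) is standard. Part (ii) follows from Hoeffding's inequality and a net of size $e^{o(N)}$.

For (iii), put $A=W/\sqrt N$. We have $\|A^l\|\le l+1+o(1)$ for fixed $l$ \cite{baiyin}. Choose $k$ with $\alpha^k(k+2)^3<1/8$. For fixed unit vectors $u,v$ and $1\le l\le k$, the variable $u^\top A^lv$ has mean $o(1)$. It is $O(N^{-1/2})$-Lipschitz in $W$ on (i). By Gaussian concentration and a net, every submatrix of $A^l$ with at most $9\rho N$ rows and columns has arbitrarily small norm, if $\rho$ is small.

Write $\erf(y/\sqrt2)=\alpha(1-e(y))y$, where $0\le e(y)\le\min(1,y^2)$. Take $\rho_0=3^{-k}\rho$. Along the first $k$ iterates, at most $9\rho N$ coordinates have $y^2>\rho$. Hence $\Phi^k(p)=\alpha^k\prod_l[(I-E_l)A]\,p+O(\rho\|p\|)$, where the $E_l$ are diagonal contractions with at most $9\rho N$ nonzero entries. Expand the product. Terms with at most one $E_l$ have total norm at most $(k+2)^3$. Every other term contains one of the small submatrices.
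\end{proof}

We reveal $W$ on adaptively chosen vectors, which we call \emph{exposing} them. If $x$ is at distance $\sigma$ from the exposed subspace, then conditionally $Wx=\mu+\sigma g$, with $\mu$ known and $g$ standard. We work on the event of Lemma~\ref{lem:matrix}. We use it only for exposed vectors, so an exposure can simply be abandoned when it reveals a violation.

\begin{lemma}
\label{lem:onestep}
Suppose $\sigma\ge3\eta$, and let $V'$ be a known subspace of dimension at most $dN$. Outside an event of conditional probability $e^{-cN}$, if $x$ is regular, every state within $N^{2\gamma}$ flips of $F(x)$ has distance $\sigma'$ from $V'$ with
\[
\sigma'^2\ge\sigma^{3/2}-d-4\eta.
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the average of $e^{-\mu_r^2/2(\sigma^2+\eta^2)}$. The left side of \eqref{eq:stat} has conditional mean $\eta\theta/\sqrt{\sigma^2+\eta^2}$. By Hoeffding's inequality, we may assume $\theta\ge(1-2\eta)\sigma$.

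The output signs are independent. P\'olya's inequality $\erf^2y\le1-e^{-4y^2/\pi}$ \cite{polya} shows that sign $r$ has variance at least $e^{-2\mu_r^2/\pi\sigma^2}$. Since $\frac4\pi(1+\eta^2/\sigma^2)\le\frac32$, Jensen's inequality bounds the average variance below by $\theta^{3/2}\ge\sigma^{3/2}-3\eta$. Projecting away from $V'$ loses at most $d$. We conclude by the sub-Gaussian concentration of convex Lipschitz functions of independent bounded variables \cite{talagrand}.
\end{proof}

\subsection{A tree of nearly independent copies}

Fix a start and a path program of length between $\ell=\lceil21\eta\log N\rceil$ and $N^{10\gamma}$. Forced bits may be anywhere. Fix an event that implies goodness, and let $Z$ be its probability given the weights.

At time $0$, split the run into $u$ independent copies. After $\lceil\sqrt\Lambda\rceil$ steps, split each copy into $b\le N^{1/20}$ copies. Make $20$ such $b$-fold splits, each followed by a stage of $\lceil\eta\log N\rceil$ steps. Then continue all $M=ub^{20}$ lines to the end.

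The tree \emph{succeeds} if the event holds on every line and, at each split, the copies make different first steps. A step from a regular state has many strong queries, so each outcome has probability at most $e^{-cN^\gamma/\Lambda}$. Sampling the copies in turn, and applying Jensen's inequality at each split, gives
\begin{equation}
\mathbb P(\text{success}\mid\text{weights})\ge\big(Z-e^{-N^{\gamma/2}}\big)_+^M.
\label{eq:tree}
\end{equation}

We expose the tree by increasing depth, one group at a time. During a stage, the simultaneous states of the copies from one split form a group. Groups follow the order of their parents. At the end of a stage, each group is broken into single vertices. Let $\sigma$ denote the distance of a vertex from the span of all earlier groups. For a group of children, this span is known before the parents are exposed, so Lemma~\ref{lem:onestep} applies.

\begin{lemma}
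\label{lem:tree}
Suppose the tree has $O(\eta N)$ vertices. For every $A$, there is a constant $u$ with the following property. Outside an event of probability $e^{-AN}$, all but a fraction $O(\sqrt\eta)$ of the lines of a successful tree have $\sigma\ge1/2$ at every depth from $\ell$ on.
\end{lemma}

\begin{proof}
All lines are pseudo-orbits from the safe root.

\emph{First stage.} The $u$ states at a given depth divide the coordinates into at most $2^u$ classes, according to their signs. Over the stage, there are $O(\sqrt\Lambda)$ classes. So for some $\omega=N^{-o(1)}\le1$, no class has relative size in $[\omega\Lambda^{-4},\omega)$. Delete the smaller classes, which make up a fraction at most $\omega\Lambda^{-3}$ of the coordinates.

On the remaining coordinates, a unit vector in the span of one depth is a combination of its states with coefficients $O(\omega^{-1/2})$. By (S1), unit vectors from different depths then have overlap $O(\Lambda^{-3})$. Thus the final states project with norm $o(1)$ on all earlier ones. They are nearly orthogonal to each other by \eqref{eq:sep}, so they have $\sigma=1-o(1)$.

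\emph{Later stages.} Suppose that Lemma~\ref{lem:onestep}, with $d=O(\eta)$, does not fail. It raises $\sigma^2$ from $c\sqrt\eta$ to $1-O(\eta)$ in a bounded number of steps, and keeps it there. It remains to break up a group of $b$ such vertices.

One step earlier, their Gram matrix $Q$ had off-diagonal entries at most $N^{-\eta/4}$ in modulus, by \eqref{eq:sep}. Its entrywise powers of degree at least $1/\eta$ are $I+o(1)$ in norm. The odd Taylor coefficients of $\arcsin$ are positive, of order $l^{-3/2}$ in degree $l$. By (S2) and $b\delta\to0$, the present Gram matrix is therefore at least $\lambda I$, where $\lambda=c\sqrt\eta$ with $c$ absolute.

Projecting away from earlier groups subtracts a positive semidefinite matrix of trace $O(\eta b)$. Only $O(\sqrt\eta\,b)$ eigenvalues can drop below $3\lambda/4$, and the same bound holds for every Schur complement. Now select vertices one by one, as long as one has squared distance at least $\lambda/2$ from the span of all that precedes it. The remaining Schur complement has diagonal below $\lambda/2$. Comparing traces shows that its size is $O(\sqrt\eta\,b)$. Place those vertices last and give up their lines.

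Finally, $f$ failures of Lemma~\ref{lem:onestep} in different groups have probability at most $(N^2e^{-cN})^f$. Choose $f$ to make this at most $e^{-AN}$. A failure affects only one of the $u$ initial branches, so $u\ge f/\eta$ suffices.
\end{proof}

\subsection{Study of small margins}

We prove (R1). Condition on all the $G_i$, which only shift the intervals that define the queries. Suppose there are $h\ge1$ listed pairs. Restart $\ell$ steps before a listed time whenever possible. We may then assume that the length is at most $h\ell$ and that all listed times are at least $\ell$.

Choose $M$ between $100$ and $200$ times $N/(\gamma h\log N)$. The tree has $O(\eta N)$ vertices. Put $P=\prod(4\Lambda\eps_i)\ge N^{-(C+2)h}$. When $\sigma\ge1/2$, the rows are conditionally independent, and each is an $i$-query with probability at most $4\Lambda\eps_i$. Lemma~\ref{lem:tree} gives
\[
\mathbb P(\text{success})\le2^MP^{(1-O(\sqrt\eta))M}+e^{-AN}\le(N^{\gamma h/8}P)^M
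\]
for $\eta$ small and $A$ large, in terms of $C$. By \eqref{eq:tree} and Markov's inequality, $Z\le2N^{\gamma h/4}P$ except with probability $e^{-12N}$. A union bound over $2^N$ starts and polynomially many programs proves (R1).

The same argument handles the two query counts in the definition of regularity. If $\sigma\ge1/2$ and $\|\mu\|\le3\sqrt N$, they fail with conditional probability at most $e^{-cN^\gamma}$. Taking $M\asymp N^{1-\gamma/2}$ shows that failure at the last state is negligible, uniformly in the start.

\subsection{Study of overlaps}

Put $\zeta=N^{-0.14}$. Let $V$ be the exposed subspace, with $\dim V\le N^{0.7}$ and projection $\Pi$. Expose at most $N^{0.02}$ further orthonormal directions in $V^\perp$. Their images are independent Gaussian vectors. Except with probability $e^{-N^{0.7}}$,
\begin{equation}
\begin{gathered}
\|Wp'\|\le1.01\sqrt N\|p'\|,\\
\|\Pi\Phi(p+p')-\Pi\Phi(p)\|\le3\|p\|\|p'\|^2+\zeta
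\end{gathered}
\label{eq:uniform}
\end{equation}
for all $p\in V$ and all $p'$ in the new span, both of norm at most $1$. Indeed, the mean of $\Phi(p+p')$ is $\Phi(p/\sqrt{1+\|p'\|^2})$. Hoeffding's bound $e^{-c\zeta^2N}$ beats nets of size $e^{O(N^{0.7}\log N)}$.

Take $p\in V$ with $\|p\|\le\rho_0$, and expose $\Phi(p),\dots,\Phi^{k-1}(p)$. Under \eqref{eq:uniform}, $(\Pi\Phi)^k(p)=\Pi\Phi^k(p)+O(\|p\|^3+\zeta)$. After decreasing $\rho_0$, Lemma~\ref{lem:matrix} gives
\begin{equation}
\|(\Pi\Phi)^k(p)\|\le\|p\|/2+K\zeta
\label{eq:contract}
\end{equation}
with $K$ absolute. Call $V$ \emph{contracting} if \eqref{eq:contract} holds for all such $p$. This depends only on the restriction of $W$ to $V$. If $V$ is not contracting, exposing the iterates of a violating $p$ must make \eqref{eq:uniform} fail.

\begin{lemma}
\label{lem:kernel}
There is an absolute $\rho_1>0$ with the following property. Let $V$ be contracting and $z$ be given. Take two pseudo-orbits with prescribed flips and length at most $N^{0.01}$, whose starts project on $V$ with norm at most $\rho\le\rho_1$. The following hold outside an event of conditional probability $e^{-c\sqrt N}$.

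At each time $t\ge1$, both states project with norm $O(\rho e^{-ct}+\zeta)$ on the span of $V$, $z$ and the earlier states. For $t\ge\Lambda^{3/2}$, (S2), (S3) and \eqref{eq:stat} hold. If $\rho=0$, then (S2) and \eqref{eq:stat} hold from $t=0$, and (S3) from $t=1$.
\end{lemma}

\begin{proof}
Expose the two pseudo-orbits together. For one of them, let $p_t+p'_t$ be the projection of its state on the exposed subspace, with $p_t\in V$ and $p_t'\perp V$. Let $\varrho_t$ be the norm of this projection. The image of the state under $F$ has conditional mean $\Phi((p_t+p'_t)/\sigma)$. Its fluctuation projects with norm $O(\zeta)$ on a known subspace of dimension $2N^{0.7}$, outside probability $e^{-c\zeta^2N}$. While $\varrho_t\le0.3$, \eqref{eq:uniform} and $\alpha<0.8$ give
\begin{align*}
\varrho_{t+1}&\le0.9\varrho_t+3\|p_t\|+O(\zeta),\\
p_{t+1}&=\Pi\Phi(p_t)+O(\varrho_t^3+\zeta).
\end{align*}
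The first bound also holds with $z$ added to the span. By \eqref{eq:contract}, for a large constant $K'$ and small $\rho_1$, the quantity $\varrho_t+K'\|p_t\|$ contracts every $k$ steps, up to $O(\zeta)$. This proves the first claim.

Once the projections are $O(\zeta)$, the conditional means of the two fields have norm $O(\zeta\sqrt N)$, and their correlation is $q_t+O(\zeta^2)$. The arcsine formula and Hoeffding's inequality give (S2). They give \eqref{eq:stat} in the same way, since its left side has mean $\eta/\sqrt{1+\eta^2}+O(\zeta)$.

For (S3), the vector $v=y_t'-y_t$ has at most $N^{0.9}$ nonzero entries. When $y_t$ is generated, take a union bound over the $e^{o(N)}$ possible supports. Outside probability $e^{-cN}$, $y_t$ is at distance at least $1/2$ from the exposed subspace, even with the coordinates of any such support added. Expose $v$ first, and then write $Wy_t=\mu+\sigma g$. By Lemma~\ref{lem:matrix}, at least $N/4$ rows have $|(Wv)_r|\ge\|v\|/2$ and $|\mu_r|\le6$. They give different signs independently, each with probability at least $c\|v\|$. Hence $1-q_{t+1}\ge c\sqrt{1-q_t}-4N^{2\gamma-1}$ outside probability $e^{-c\sqrt N}$. This implies (S3).
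\end{proof}

To finish Proposition~\ref{thm:base}, consider the event that a short path is good and its last state has overlap above $\delta$ with $z$, or violates \eqref{eq:stat} or (S1)--(S3). Take $M\asymp N^{0.69}$. Expose the tree only before depth $\ell$, and call its vertices at depth $\ell$ \emph{seeds}.

By Lemma~\ref{lem:tree}, we may assume that $M'\ge M/2$ seeds have $\sigma\ge1/2$. Their components orthogonal to the exposed subspace have a Gram matrix with determinant at least $4^{-M'}$ and trace at most $M'$. Half of its eigenvalues are therefore at least $1/32$. After any $M'/4$ further exposures, some seed is still at distance $1/12$ or more from the exposed subspace.

Now make $\lfloor N^{0.65}\rfloor$ rounds. In each round, choose such a seed and guess the flips along the rest of its line. Guess also those of two pseudo-orbits witnessing a violation of (S1)--(S3), if there is one. There are at most $e^{N^{0.02}}$ guesses per round.

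Follow the line for a bounded number of steps. By Lemma~\ref{lem:onestep}, its projection drops below $\rho_1$, provided $\eta$ is small. If the exposed subspace is then not contracting, expose the iterates of a violating vector and end the round. Otherwise apply Lemma~\ref{lem:kernel}; more than $\Lambda^{3/2}$ steps of the line remain.

If the tree succeeds and the guesses are right, each round contains an event of conditional probability at most $e^{-c\sqrt N}$. Hence
\[
\mathbb P(\text{success})\le e^{-AN}+e^{-N^{1.1}}.
\]
By \eqref{eq:tree}, $Z>N^{-D}$ has probability at most $e^{-AN+o(N)}$. Taking $A=2$ allows a union bound over the start and $z$. This proves (R2) and (R3). \qed

\section{Technical results for the passage from $j$ to $j+1$}
\label{app:step}

Condition on $W_0,\dots,W_j$ and write $G=G_j$. When proving (R1), condition also on the listed rows of all the $G_i$. We assume the bounds of $\RR_j$ that are determined by this conditioning. Only finitely many values of $m,D$ are needed for any target bound.

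\subsection{Experiments and readings}

An \emph{experiment} is a short delayed program at level $j+1$, with one of the events in (R1)--(R3). We replace the failure of $(j+1)$-dispersiveness by two tests. Both append two independent $(j+1)$-runs of $2n_{j+1}$ steps to a good path. Test 1 asks for the event in (D1). Test 2, for a given $\mathbf r$, asks that both runs realize the event defining $f(\mathbf r)$. We will prove that
\begin{equation}
\begin{gathered}
\mathbb P(\text{Test 1})\text{ is negligible},\\
\mathbb P(\text{Test 2})\le\Lambda^{O(1)}N^{-2(1-3\gamma)m_*}.
\end{gathered}
\label{eq:tests}
\end{equation}
Summing over $\mathbf r$ and using Markov's inequality then bounds the failure probability by $N^{-14\gamma m_*+o(1)}$.

We simulate an experiment as follows. Outside $j$-queries, use the sign of $W_jx$. At an unforced $j$-query, determine the output from the \emph{reading} $(Gx)_r+(\eps_{j+1}/s_j)\xi_r$. Until they first differ, the two runs of a test take two readings of the same query.

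To check (G4) for $i=j+1$, take one more reading $y$ at each $j$-query, with independent noise of standard deviation $N^{-3\gamma}$. The query is \emph{marked} if $|(W_jx)_r+s_jy|\le3\Lambda\eps_{j+1}$, and \emph{strongly marked} if this modulus is at most $\eps_{j+1}/2$.

For any weights, all standard noise variables are at most $\Lambda$ in modulus, outside negligible probability. On the event of the experiment, the simulation is then exact and the readings are at most $2\Lambda$. Every $(j+1)$-query is marked, and every strongly marked query is a strong $(j+1)$-query.

We therefore enlarge each event to one determined by the simulation. We require bounded readings, use marks to check (G4), and require $j$-goodness in place of $(j+1)$-goodness and admissibility. In a test, the path followed by either run satisfies (G2)--(G4) at level $j$, because $w_j=2w_{j+1}$. By regularity and (G4), an experiment takes at most $N^{3\gamma}$ readings on its event.

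\subsection{One copy}

Condition on a \emph{past} of at most $N^{1+3\gamma}$ readings, all bounded by $2\Lambda$. Call a row \emph{stale} if it is listed in (R1) or has $N^{100\gamma}$ past readings. There are at most $N^{1-96\gamma}$ stale rows. A state \emph{touches} the past if it has overlap above $\delta'=N^{-1/25}$ with a state at which a past reading was taken. A block of $2B_j$ steps is \emph{clean} if its states neither touch the past nor have $j$-queries in stale rows.

\begin{lemma}
\label{lem:copy}
Prescribe a block before the forced bits, the fork and the tested vertices of an experiment. The earlier vertex of a collision may be anywhere. Given the past, the probability that this block is clean and the enlarged event occurs satisfies the corresponding bound in (R1)--(R3) or \eqref{eq:tests}. The experiment need not be delayed for this.
\end{lemma}

\begin{proof}
\emph{Comparison.} Consider a query in a row that is not stale, at a state with overlap at most $\delta'$ with all states read before. The row has at most $2N^{100\gamma}$ earlier readings. Their covariance is at least $N^{-6\gamma}I$, because of their noise. So the conditional mean and variance of $(Gx)_r$ are within $N^{-0.02}$ of $0$ and $1$.

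On $[-2\Lambda,2\Lambda]$, the density of the new readings is thus within a factor $1+O(\Lambda^2N^{-0.02})$ of that for an independent standard $(Gx)_r$. Over a whole experiment, the factor is $1+o(1)$. With independent values, the simulated steps are $j$-steps, up to another such factor.

We handle stale queries by summing over their times, rows and outputs, and treating them as forced bits. They are then not read. Starting at the clean block, we obtain a delayed program at level $j$. In (R1), each additional stale query contributes, after summation, a factor
\begin{equation}
O(B_{j+1})\,N^{1-96\gamma}\,N^{\gamma/4}\eps_j\le N^{-\gamma}.
\label{eq:stale}
\end{equation}
A stale query that is already listed contributes a factor $2$.

\emph{Incidents.} Fix an integer $m'$. An \emph{incident} after the block is a touch, a collision, or the $m'$-th stale query on a root-to-leaf path. We stop at the first incident. For a touch or a stale query, we simulate only the path that leads to it. By (R1) and \eqref{eq:stale}, the third kind has probability at most $N^{-\gamma m'+o(1)}$. Touches and collisions are negligible by (R2), as there are only polynomially many lists of forced bits.

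Collisions in a test need one more remark. If $j=0$, safety excludes them. If $j\ge1$, sum over the time at which the two runs first differ, and view it as a fork. By (G4), there are only $O(m_*)$ $1$-queries at the fork and in the next $B_0$ steps. We sum over these too, and force them. No reading is then taken at the correlated states near the fork, so the comparison and (R2) apply.

\emph{Events without incidents.} Bound (R1) follows from \eqref{eq:stale}. Its right side is at least $N^{-(C+2)m}$, so a large $m'$ absorbs the incidents. Bound (R2) follows by summing over lists. So does (R3) for safety and for $i\le j$. This uses (R3) at level $j$ with parameters $m+m'$ and $D+(C+3)m'$, where $m'$ depends only on $D$. In particular, these parameters do not depend on $m_*$.

Consider (G4) for $i=j+1$. A window of $n_{j+1}$ states has at least $c\Lambda^2N^{2\gamma}$ strong $j$-queries and $O(\Lambda^{7j+5}N^{2\gamma})$ $j$-queries. Fewer than $m'$ are stale. With independent values, each other query is marked with probability $O(\Lambda N^{-2\gamma})$. If it is strong, it is strongly marked with probability at least $cN^{-2\gamma}$. By Chernoff's bound for adapted trials, both conditions on this window fail with negligible probability. For $j=0$, $B_0$ states have at most $\Lambda^4N^\gamma$ queries. They contain more than $m_*$ marked ones with probability at most $N^{-\gamma(m_*-m')+o(1)}$.

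In a test, each strong query that is not stale separates the two runs with probability at least $cN^{-2\gamma}$. So they first differ before time $n_{j+1}/2$, outside negligible probability. Test 1 then requires a collision.

For Test 2, condition on both runs up to time $n_{j+1}/2+B_0$. Without incidents, each run has a clean block among its next $m'$ blocks, and these end before time $n_{j+1}$. Simulate the first run and then the second. The comparison, (R1) and \eqref{eq:stale} bound the conditional probability for each by
\[
\Lambda^{O(1)}\big(n_{j+1}N^{\gamma/4}\eps_j\big)^{m_*}\le N^{-(1-3\gamma)m_*}.
\]
Choosing $m'$ large for these tests gives \eqref{eq:tests}.
\end{proof}

\subsection{Many copies}

We claim that, for any fixed weights and any past, a $(j+1)$-run is very unlikely to be $(j+1)$-good for $B_{j+1}$ steps without containing a clean block. Divide these steps into $\Lambda^2$ periods of length $2n_{j+1}$. Fix $m_*$ disjoint blocks in the second half of each period. On a good path, each period starts at a dispersive state and is admissible.

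Among $\lceil2\delta'^{-2}\rceil$ unit vectors with pairwise overlaps at most $\delta$, not all have overlap above $\delta'$ with a given $z$, since their Gram matrix has norm below $2$. Apply this to independent admissible runs conditioned to touch $z$ at a given time in the second half. By (D1), a run is admissible and touches $z$ at that time with probability at most $N^{-C-4}$. Summing over the past and over times gives $o(1)$.

By Cauchy--Schwarz and (D2), a run is admissible and has $m_*$ stale queries in the second half with probability at most
\[
\big(N^{1-96\gamma}N^{-1+20\gamma}\big)^{m_*/2}=o(1).
\]
So a period is admissible without a clean block with conditional probability at most $1/2$. The claim follows, with the negligible bound $2^{-\Lambda^2}$.

Let $Z$ be the probability of an experiment's event given the weights, and let $\beta$ be its bound from Lemma~\ref{lem:copy}. Run $N$ independent copies from the same start, using the readings of earlier copies as the past. Given the weights and the earlier copies, each has a clean block and realizes the enlarged event with probability at least $Z-\nu$, with $\nu$ negligible. Averaging instead over $G$, Lemma~\ref{lem:copy} bounds this conditional probability by $\Lambda^2m_*\beta$. Hence
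\[
\mathbb E\,(Z-\nu)_+^N\le(\Lambda^2m_*\beta)^N.
\]
It follows that $Z\le100\Lambda^2m_*\beta+\nu$ except with probability $100^{-N}$. A union bound over $4^N$ choices of the start and $z$, and over polynomially many experiments, proves Proposition~\ref{thm:step}. \qed

\section{Technical results for the noiseless reservoir}
\label{app:main}

Given $W$, the two orbits are fixed, and $G_i$ equals $s_iW$ plus an independent Gaussian matrix of variance at most $1$. The same holds for $(W-W_i)/\eps_i$, with $\eps_i$ in place of $s_i$. With probability tending to one, all states up to time $N^C$ therefore satisfy
\[
\|G_ix\|_\infty\le\Lambda\ \ (i<J),\quad \|(W-W_i)x\|_\infty\le\Lambda\eps_i\ \ (i\le J).
\]
We work on this event, which gives (G3) at every level.

We impose three requirements. All states of both orbits have pairwise overlaps at most $\delta$. All are safe. For each $1\le i\le J$, the states from time $3B_i$ on are $i$-dispersive and satisfy the $i$-th part of (G4) with $w=1$. Let $T$ be the first time at which a requirement fails. It suffices to show that $\mathbb P(T\le N^C)\to0$.

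\emph{Early times.} Before time $7B_0$, only the first two requirements apply. The initial overlap is at most $\delta/2$ with high probability. Apply Lemma~\ref{lem:kernel} with $V=\{0\}$ to pairs of pseudo-orbits from the initial states, with a union bound over flips. This gives the overlap bounds, \eqref{eq:stat} and (S1)--(S3). It also gives $\sigma\ge1/2$ when the true orbits are exposed, given the $G_i$. So the query counts fail with probability at most $e^{-cN^\gamma}$ per step. Thus $\mathbb P(T<7B_0)\to0$.

\emph{Later times.} Fix $t\le N^C$ and $j<J$ with $7B_j\le t<7B_{j+1}$. On $\{T=t\}$, both orbits are $j$-good from time $3B_j$ to time $t$. They have at most $N^{3\gamma}$ $j$-queries before $t$. To see this, count $0$-queries until time $3B_1$, then $1$-queries until time $3B_2$, and so on up to level $j$.

Given $W_0,\dots,W_{j+1}$, the orbits consult $W-W_{j+1}$ only at these queries, whose states have pairwise overlaps at most $\delta$. In each row, their Gram matrix is at least $I/2$. The density comparison in Lemma~\ref{lem:copy} therefore applies without reading noise. At the cost of a factor $2$, we may replace the orbits by two independent $(j+1)$-runs.

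Now condition only on $W_0,\dots,W_j$, and consider the run on which the failure occurs. Take as the past its readings before time $3B_j$ and those of the other run before time $t$. No row is stale. Since $T=t$, the block from $3B_j$ to $5B_j$ is clean. The failure is a collision, an overlap above $\delta$ with a state determined by the past, or a bad ending at level $j+1$. Lemma~\ref{lem:copy} covers each case.

Choose $D=2C+2$, and then $m_*$ large enough. Sum over $t$ and over the other state in an overlap violation. Together with Propositions~\ref{thm:base} and~\ref{thm:step}, this gives $\mathbb P(T\le N^C)\to0$ and proves Proposition~\ref{thm:main}. \qed

\end{document}
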